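\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eg}{\mathbb E^{\mathrm g}}
\newcommand{\Pg}{\mathbb P^{\mathrm g}}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\hl}{\hat\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dr}{drift}

\title{Universality of the Sup-norm Perturbation of HOSVD\\ under Small Eigengaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
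\maketitle

\begin{abstract}
The higher order singular value decomposition (HOSVD) estimates the singular vectors of a tensor from its unfoldings. For Gaussian noise and a large eigengap, Xia and Zhou proved that every linear form of such an estimate concentrates around a shrunken value of its target. We prove that this holds, with the same shrinkage factor, for all noise with independent centered entries of equal variance and bounded fourth moment. The exponent four cannot be lowered. For sub-Gaussian noise the deviations are sub-Gaussian, with no logarithmic loss, which gives sup-norm bounds. The rank, condition number, coherence and aspect ratio are arbitrary. The eigengap condition is weakened to a bound on a sum of inverse squared gaps, and the error bound adapts to the direction of the linear form. We also remove the bias using a single sample.
\end{abstract}

\section{Introduction}

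Multi-way data are commonly summarized by the higher order singular value decomposition \citep{de2000}, which flattens a tensor along each mode and computes the left singular vectors of the resulting matrix. Tasks such as clustering and support recovery use the individual entries of these vectors, so an $\ell_2$ error bound is not enough for them.

Suppose that we observe
\begin{equation}\label{model}
\mathbf Y=\mathbf A+\mathbf Z\in\R^{d_1\times d_2\times d_3},
\end{equation}
where $\mathbf A$ is deterministic and the entries of $\mathbf Z$ are independent with mean $0$ and variance $\sigma^2$. Put $n=d_1$ and $m=d_2d_3$. Let $M,Y\in\R^{n\times m}$ be the mode-$1$ unfoldings of $\mathbf A,\mathbf Y$, with $k$-th left singular vectors $u_k,\hu_k$. Let $\lambda_k$ be the $k$-th singular value of $M$ and $\bar g_k$ the $k$-th eigengap of $MM^\top$. The main theorem of \citet{xz} assumes Gaussian noise, $m\le e^{n/2}$, and
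\begin{equation}\label{oldgap}
\bar g_k\ge D\Delta,\qquad \Delta:=\sigma\sqrt n\,\|M\|+\sigma^2\sqrt{nm}.
\end{equation}
It provides $b_k\in[-1/2,0]$ such that, for a unit vector $x$ and $\log 8\le t\le n$, with probability at least $1-e^{-t}$,
\begin{equation}\label{old}
\big|\ip{\hu_k}{x}-\sqrt{1+b_k}\ip{u_k}{x}\big|
\lesssim \sqrt t\,\frac{\sigma\|M\|+\sigma^2\sqrt m}{\bar g_k}+\frac{\sigma^2n\Delta}{\bar g_k^2}.
\end{equation}
This extends \citet{kx} to unbalanced matrices. It needs no incoherence, and for a $d\times d\times d$ tensor it applies at signal strength of order $\sigma d^{3/4}$.

Later work has relaxed the assumptions in several separate ways. For symmetric matrices of rank $r$ with Gaussian noise, \citet{li} allow gaps of order $\sigma\sqrt r\log n$ and remove the bias from one sample, and \citet{agt} obtains confidence intervals. \citet{wang} treats rectangular Gaussian matrices with singular value gaps of order $\sigma r\sqrt{r+\log(n+m)}$. \citet{lww} allow sub-Gaussian noise with a variance profile, with gaps and errors on the scale $\sigma r\log^2(n+m)$. The last two papers require $\lambda_k\gtrsim\sigma\sqrt{n+m}$, which is $\sigma d$ for a cubic tensor. Row-wise subspace bounds below this level were obtained by \citet{cai} and \citet{zc}, who modify the diagonal of $YY^\top$, assume incoherence and lose logarithmic factors. For non-Gaussian noise and fixed rank, \citet{bdw} find limit laws when $n\asymp m$, and \citet{bhh} locate the phase transition of $\ip{\hu_1}{u_1}$ for long matrices. Both assume moments of all orders. Under four moments, \citet{ay} bound the $\ell_2$ error of HOSVD in rank one.

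We remove Gaussianity and weaken \eqref{oldgap} at the same time, with no factor of the rank and no logarithm. To illustrate, let $d_1=d_2=d_3=d$, let $M$ have rank $r\le d/2$ and left singular vectors $U\in\R^{d\times r}$, and let the noise be sub-Gaussian. Suppose that
\[
\lambda_k\ge D\sigma d^{3/4},\qquad \bar g_k\ge D\sqrt{r+\log d}\;(\sigma\lambda_k+\sigma^2d).
\]
Then Corollary~\ref{cor} gives, with probability at least $1-1/d$,
\[
\big\|\hu_k-\sqrt{1+b_k}\,u_k\big\|_\infty\lesssim
\sqrt{\log d}\,\Big(\frac{\sigma\lambda_k+\sigma^2d}{\bar g_k}\max_i\|U^\top e_i\|
+\frac{\sigma}{\lambda_k}+\frac{\sigma^2d}{\lambda_k^2}\Big).
\]
For bounded rank and $\lambda_k\asymp\sigma d^{3/4}$, the required gap falls from $\sigma^2d^{3/2}$ to $\sigma^2d\sqrt{\log d}$. The general result, Theorem~\ref{main}, contains \eqref{old}. It also covers signals of full rank, gaps that are a constant multiple of $\sigma$, and noise with only four moments.

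Section~\ref{prelim} introduces the notation and the gap parameters. Section~\ref{results} states the results and Section~\ref{apps} gives two applications. The theorems are proved in Section~\ref{proofs}, and the supporting lemmas in the Appendix.

\section{Preliminaries on Tensor and HOSVD}\label{prelim}

\subsection{Notations}

The mode-$1$ unfolding of a tensor is the $n\times m$ matrix whose columns are its mode-$1$ fibers. Thus \eqref{model} becomes $Y=M+Z$. We use no other property of unfoldings, so the results hold for every mode, for tensors of every order, and for matrices.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The entries of $Z$ need not be identically distributed or symmetric. We assume one of the following:
\begin{itemize}
\item[(SG)] $\E\exp\big(Z_{ij}^2/(K\sigma)^2\big)\le2$ for all $i,j$;
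\item[(M$_q$)] $\E|Z_{ij}|^q\le(K\sigma)^q$ for all $i,j$, where $q\ge4$.
\end{itemize}
Constants $c,C,D,D_1,\dots$ and those implied by $\lesssim$ depend only on $K$ and $q$. The symbols $\Pg$ and $\Eg$ refer to the model with the same $M$ and i.i.d.\ $\mathcal N(0,\sigma^2)$ noise.

\subsection{HOSVD and Eigengaps}

Let $\lambda_1^2\ge\dots\ge\lambda_n^2$ be all the eigenvalues of $MM^\top$, including zeros, with orthonormal eigenvectors $u_1,\dots,u_n$. Define $\hl_j$ and $\hu_j$ in the same way from $YY^\top$. Fix $k$ and choose the sign so that $\ip{\hu_k}{u_k}\ge0$. We measure gaps between the inflated singular values
\[
\ell_j:=(\lambda_j^2+\sigma^2m)^{1/2}\quad(1\le j\le n),\qquad \ell_0:=\infty,\quad \ell_{n+1}:=0.
\]
Assume that $\gamma:=\min(\ell_{k-1}-\ell_k,\ \ell_k-\ell_{k+1})$ is positive, and set
\[
s_k=\eps:=\frac\sigma\gamma,\qquad
s_j:=\frac{\sigma}{|\ell_j-\ell_k|}=\frac{\sigma(\ell_j+\ell_k)}{|\lambda_j^2-\lambda_k^2|}\quad(j\ne k),
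\]
\[
\rho:=\sum_{j=1}^ns_j^2,\qquad v(x):=\Big(\sum_{j=1}^ns_j^2\ip{x}{u_j}^2\Big)^{1/2}\le\eps\|x\|.
\]
Our assumption on the signal is
\begin{equation}\label{cond}
\rho\le1/D_1\qquad\text{and}\qquad \ell_k^2\ge2\sigma^2n.
\end{equation}
The second inequality is automatic if $m\ge2n$. It follows from the first if $k\le\operatorname{rank}M\le n/2$ and $D_1\ge4$, because then $\rho\ge\sigma^2n/(2\ell_k^2)$.

If $k\le r=\operatorname{rank}M$, then $\rho\le r\eps^2+4n\sigma^2\ell_k^2/\lambda_k^4$. Hence \eqref{cond} holds whenever
\[
\gamma\ge D\sigma\sqrt r\qquad\text{and}\qquad\lambda_k\ge D\sigma\big(\sqrt n+(nm)^{1/4}\big).
\]
The factor $\sqrt r$ is needed only if many singular values lie close to $\lambda_k$. If consecutive $\ell_j$ are at least $D\sigma$ apart, then $\rho\le5/D^2$ in every dimension.

\section{Main Results}\label{results}

\subsection{A Comparison Method for One-sided Spectral Analysis}

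Under \eqref{cond} the noise can move $\hl_k$ by much more than the gap, so the usual perturbation series around $MM^\top$ is not available. We instead write the quantities of interest, including the event that $\hl_k$ is isolated, through bounded smooth functions of $Z$. We expand each function to fourth order in one entry, with a remainder that is valid for increments of every size. This single expansion yields concentration under (SG) or (M$_q$), and also a comparison of the mean with its Gaussian value. For Gaussian noise it then suffices to prove estimates that hold with constant probability.

Several ingredients are borrowed. The comparison of means is Lindeberg's method, with the interpolation of laws used by \citet{ky}. The sub-Gaussian concentration uses the entropy method \citep{blm}; related inequalities appear in \citet{aw} and \citet{mp}. Smoothed eigenvalue counts were used to confine a spectrum by \citet{ht}. The Gaussian estimates use the random characteristics of \citet{vsw} and the diffusion of \citet{bru}. The reflection that aligns the bias is a standard argument; see, e.g., \citet{fan}.

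\subsection{Perturbation of Linear Forms of Singular Vectors}

Define
\[
b_k:=\Eg\ip{\hu_k}{u_k}^2-1 .
\]
This is the constant in \eqref{old}. It does not depend on the actual law of the noise. Put
\[
\begin{array}{lll}
p(t)=e^{-t},&\quad p_0=\exp\big(-1/(D_2\eps^2)\big)&\quad\text{under (SG)},\\[2pt]
p(t)=t^{-q/4},&\quad p_0=(D_2\rho)^{q/4}&\quad\text{under (M$_q$)}.
\end{array}
\]

\begin{theorem}\label{main}
Assume (SG) or (M$_q$). There are constants $D_1,D_2$ such that the following holds under \eqref{cond}. We have $|b_k|\le D_2\rho\le1/2$. There is an event $\cE$ with $\PP(\cE^c)\le p_0$, on which $\hl_k$ is simple, such that for every $x\in\R^n$ and $1\le t\le1/(D_2\eps^2)$,
\[
\PP\Big(\cE\cap\Big\{\big|\ip{\hu_k}{x}-\sqrt{1+b_k}\,\ip{u_k}{x}\big|>D_2\sqrt t\;v(x)\Big\}\Big)\le p(t).
\]
\end{theorem}

For $k\le\operatorname{rank}M$ we have $\bar g_k\le\lambda_k^2$ and $\eps\le2(\sigma\|M\|+\sigma^2\sqrt m)/\bar g_k$. So \eqref{oldgap} implies $\rho\le n\eps^2\le4/D^2$ and $\lambda_k\ge D\sigma\sqrt n$. Theorem~\ref{main} therefore gives \eqref{old} on the whole range $t\le n$, for every sub-Gaussian noise, without the second term and without the restriction $m\le e^{n/2}$.

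Taking $x=e_i$ and $t=3\log n$, a union bound gives the following.

\begin{corollary}\label{cor}
Assume (SG), \eqref{cond}, $n\ge2$ and $3D_2\eps^2\log n\le1$. With probability at least $1-1/n$,
\[
\big|\hu_k(i)-\sqrt{1+b_k}\,u_k(i)\big|\le D_2\sqrt{3\log n}\;v(e_i)\qquad\text{for all }i\le n.
\]
If $k\le r=\operatorname{rank}M$ and $U=(u_1,\dots,u_r)$, then $v(e_i)\le\eps\|U^\top e_i\|+\sigma/\lambda_k+2\sigma^2\sqrt m/\lambda_k^2$.
\end{corollary}

\begin{remark}
The first order term in the expansion of $\hu_k$ is $\sum_{j\ne k}u_j\,u_j^\top YY^\top u_k/(\lambda_k^2-\lambda_j^2)$. Under Gaussian noise its coefficients are centered and uncorrelated, with variances between $s_j^2/4$ and $s_j^2$. So for $x\perp u_k$, the scale $v(x)$ is within a factor $2$ of the standard deviation of this term in direction $x$. The condition on $\rho$ essentially asks that this term be small in mean square. In rank one with $m\ge n$, \eqref{cond} reads $\lambda_1\gtrsim\sigma(nm)^{1/4}$, the order of the transition in \citet{bhh}.
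\end{remark}

\begin{remark}
No moment of order $q\in(2,4)$ suffices. Let $n=d$, $m=d^2$, $\sigma=1$ and $M=\lambda e_1e_1^\top$ with $\lambda=d^{3/4}\log d$, so that $\rho\to0$. Put $B=d^\beta$ with $\max(3/4,2/q)<\beta<3/q$. Let the entries be symmetric, with $|Z_{ij}|=B$ with probability $B^{-q}$ and $|Z_{ij}|=a$ otherwise, where $a\le1$ makes the variance $1$. Then $\E|Z_{ij}|^q\le2$. With probability tending to one, the first row has no entry of size $B$ and some other row has one. On this event $\hl_1^2-a^2m\ge B^2-1$, whereas $\|(YY^\top-a^2mI)e_1\|=O_P(\lambda^2+d^{3/2})=o_P(B^2)$. Hence $\ip{\hu_1}{u_1}\to0$ in probability, although $b_1\to0$. The role of the fourth moment in the consistency of HOSVD was pointed out by \citet{ay}.
\end{remark}

\begin{remark}
We do not claim that the rate $v(u_k)=\eps$ in the single direction $u_k$ is sharp. For symmetric Gaussian matrices of small rank, the bound of \citet{li} in that direction can be smaller. The assumption of equal variances matters, since unequal variances create a bias that is not aligned with $u_k$ \citep{lww}.
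\end{remark}

\citet{xz} estimate $b_k$ from two independent copies of $\mathbf Y$. When $\sigma$ is known one copy suffices, and the rank is not needed. Let
\[
\hat T=\sum_{j\ne k}\frac{\sigma^2}{\hl_k^2-\hl_j^2},\qquad
\hat V=\sum_{j\ne k}\frac{\sigma^2(\hl_k^2+\hl_j^2)}{(\hl_k^2-\hl_j^2)^2},\qquad
\hat\Xi=1+\hat V-\frac{\sigma^2(m-n)(\hat V+\hat T)}{2\hl_k^2(1-\hat T)}.
\]
Set $\tilde u_k=\hat\Xi^{1/2}\hu_k$ if $\hat\Xi$ is defined and positive, and $\tilde u_k=\hu_k$ otherwise. This is a finite sample analogue of the overlap formula of \citet{bn}. Similar corrections for Gaussian models are due to \citet{li}.

\begin{theorem}\label{debias}
The constants in Theorem~\ref{main} can be chosen so that, for the same $\cE$, $x$ and $t$,
\[
\PP\big(\cE\cap\{|\ip{\tilde u_k-u_k}{x}|>D_2\sqrt t\;v(x)\}\big)\le p(t).
\]
\end{theorem}

\section{Applications}\label{apps}

In this section $\sigma=1$, $n\ge2$, (SG) holds and $M$ has rank one. Then $v(e_i)=\eps\le1/\lambda_1+2\sqrt m/\lambda_1^2$ and $\rho=n\eps^2$.

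\subsection{High Dimensional Clustering}

Let the rows of $M$ be $\pm\beta\in\R^m$, with the signs giving the cluster labels. Then $\lambda_1=\sqrt n\|\beta\|$ and $u_1(i)=\pm n^{-1/2}$. If
\[
\|\beta\|\ge D\big(\sqrt{\log n}+(m\log n/n)^{1/4}\big),
\]
the error in Corollary~\ref{cor} is below $(2n)^{-1/2}$. So the signs of $\hu_1$ recover all labels with probability at least $1-1/n$. \citet{xz} assume Gaussian noise and have $n^{1/6}\vee m^{1/8}$ in place of $\sqrt{\log n}$. The order above is known to be optimal, and to be attained by methods that delete the diagonal of $YY^\top$ \citep{nda,afw}. Here it follows for the unmodified singular vector.

\subsection{Sub-tensor Localization}

Let $\mathbf A=\lambda\,\mathbf 1_{I_1}\otimes\mathbf 1_{I_2}\otimes\mathbf 1_{I_3}$, so that $\lambda_1=\lambda(|I_1||I_2||I_3|)^{1/2}$. Put $N=d_1+|I_1|\log d_1$. If $\lambda_1\ge D(N^{1/2}+(Nd_2d_3)^{1/4})$, the error in Corollary~\ref{cor} is below $|I_1|^{-1/2}/4$. So the $|I_1|$ largest entries of $|\hu_1|$ are exactly those in $I_1$, with probability at least $1-1/d_1$. The other modes are treated in the same way.

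\section{Proofs}\label{proofs}

By scaling we take $\sigma=1$. We assume \eqref{cond} with $D_1$ as large as needed; the implied constants do not depend on $D_1$ or $D_2$. Write $u=u_k$, $L=\ell_k$ and $P=\ip{\hu_k}{u}^2$. Note that $\gamma\le L$ and $\eps^2\le\rho$. Set
\[
\theta=\Eg\hl_k,\qquad h=\frac{\gamma}{400},\qquad
H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad \tilde H=\frac{H-\theta}{h},
\]
\[
G(\zeta)=(\zeta-H)^{-1},\qquad \zeta_\star=\theta+\mathrm i\gamma,\qquad G_\star=G(\zeta_\star).
\]
Vectors of $\R^n$ are padded with zeros when $H$ acts on them. For $x,x'\in\R^n$ and any function $f$,
\begin{equation}\label{spec}
x^\top f(H)x'=\frac12\sum_{j=1}^n\big(f(\hl_j)+f(-\hl_j)\big)\ip{x}{\hu_j}\ip{x'}{\hu_j}.
\end{equation}

We need four lemmas, which are proved in the Appendix. The first concerns Gaussian noise.

\begin{lemma}\label{gauss}
We have $L/3\le\theta\le2L$, $\Eg(\hl_k-\theta)^2\le1$ and $|b_k|\lesssim\rho$. The Gaussian model can be realized together with an event $\Omega$ such that $\Pg(\Omega^c)\lesssim\rho$ and:
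\begin{itemize}
\item[(i)] on $\Omega$, $|\hl_k-\theta|\le h$ and $|\hl_j-\theta|\ge9h$ for all $j\ne k$;
\item[(ii)] $\Eg\|G_\star x\|^2\mathbf 1_\Omega\lesssim v(x)^2$ for all $x\in\R^n$;
\item[(iii)] $\Eg|P\hat\Xi-1|\mathbf 1_\Omega\lesssim\eps$.
\end{itemize}
\end{lemma}

For $x\ne0$ define
\[
S=\frac1{C_1\rho}\sum_{i=1}^n\|G_\star e_i\|^2,\qquad A_x=\frac{\|G_\star x\|^2}{C_1v(x)^2}.
\]
Since $\sum_iv(e_i)^2=\rho$, Markov's inequality lets us fix an absolute constant $C_1\ge2$ such that
\begin{equation}\label{gprob}
\Pg(\Omega,\ S\le1,\ A_x\le1)\ge3/4\qquad\text{for every }x\neq0.
\end{equation}
By \eqref{spec} and $\theta^2\ge m/9$,
\begin{equation}\label{frob}
\|G_\star\|_F^2=2C_1\rho S+(m-n)|\zeta_\star|^{-2}\le2C_1\rho S+9.
\end{equation}

We now regard all these quantities as functions of a deterministic matrix $Z$. Let $\alpha$ range over its entries, and let $Z^{\alpha,s}$ be $Z$ with $s$ added to entry $\alpha$. For $\eps\le\delta\le1$, we write $[F]_{Z,\delta}\le\Lambda$ if there are arrays $a_1,\dots,a_4$ indexed by $\alpha$, with $a_3,a_4\ge0$, such that
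\begin{equation}\label{expand}
\big|F(Z^{\alpha,s})-F(Z)-a_1(\alpha)s-a_2(\alpha)s^2\big|\le a_3(\alpha)|s|^3+a_4(\alpha)s^4
\quad\text{for all $\alpha$ and all }s\in\R,
\end{equation}
and
\[
\|a_1\|_2,\|a_2\|_2\le\Lambda\eps,\qquad\|a_3\|_1\le\Lambda\delta,\qquad\|a_4\|_1\le\Lambda\delta^2,\qquad
\|a_l\|_\infty\le\Lambda\eps^l\quad(1\le l\le4).
\]
The arrays may depend on $Z$, and the condition becomes weaker as $\delta$ grows. A real function $F$ is called \emph{$\delta$-admissible} if it is $C^2$ in each entry and satisfies $|F(Z)|\lesssim1$ and $[F]_{Z,\delta}\lesssim1$ at every $Z$.

\begin{lemma}\label{compare}
If $F$ is $\delta$-admissible, then $|\E F-\Eg F|\lesssim\delta$ and
\[
\PP\big(|F-\E F|>C\delta'\sqrt t\big)\le p(t)\qquad(t\ge1),
\]
where $\delta'=\eps$ under (SG) and $\delta'=\delta$ under (M$_q$).
\end{lemma}

\begin{lemma}\label{chain}
Let $\Phi:\R^l\to\R$ be a fixed smooth function with bounded derivatives of orders one to three. If $F_1,\dots,F_l$ are real and $[F_i]_{Z,\delta}\lesssim1$, then $[\Phi(F_1,\dots,F_l)]_{Z,\delta}\lesssim1$. If $\Phi$ vanishes near $(F_1(Z),\dots,F_l(Z))$, this holds with $a_1=a_2=0$.
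\end{lemma}

A \emph{profile} is a fixed function $\phi\in C^6(\R)$ which, outside $[-9,9]$, equals one of $0$, $y^{-1}$, $y^{-2}$. To count eigenvalues, let $\psi_0(y)=(y(1-y))_+^8$ and $\psi(y)=\int_0^y\psi_0\big/\int_0^1\psi_0$. For $w\in\{-9,-2,1,8\}$ put
\[
N_w=\tr\psi(\tilde H-w),\qquad N_w^0=\tr\psi_0(\tilde H-w).
\]

\begin{lemma}\label{regular}
At every $Z$ with $S\le5$, and for all $x,x'\in\R^n$:
\begin{itemize}
\item[(i)] $[A_x]_{Z,\eps}\lesssim A_x(Z)$ and $[S]_{Z,\eps}\lesssim1$;
\item[(ii)] $[x^\top\phi(\tilde H)x']_{Z,\eps}\lesssim\gamma^2\|G_\star x\|\|G_\star x'\|$ for each profile $\phi$;
\item[(iii)] if $N_w^0\le3$, then $[N_w]_{Z,\sqrt\rho}\lesssim1$ and $[N_w^0]_{Z,\sqrt\rho}\lesssim1$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\varphi(y)=\chi(y/2)$. Union bounds over a bounded number of events will be absorbed by replacing $t$ with $Ct$.

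Changing one entry of $Z$ changes $H$ by a matrix of rank at most two. By interlacing, $\tr f(H)$ then changes by at most twice the total variation of $f$. In particular $\|G_\star\|_F^2$ changes by at most $4\eps^2$. In view of \eqref{frob},
\begin{equation}\label{inter}
\text{changing one entry of $Z$ changes each of $S$ and $N_w^0$ by at most $1$.}
\end{equation}

\paragraph{Step 1: isolation of $\hl_k$.}
Define
\[
\cE=\big\{S\le2,\quad|\hl_k-\theta|\le2h,\quad|\hl_j-\theta|\ge8h\ \text{for all }j\ne k\big\}.
\]
Let $k_{-9}=k_{-2}=k$ and $k_1=k_8=k-1$, and consider
\[
F=\chi(S)\prod_w\chi(N_w^0)\,\chi\big(2(N_w-k_w)\big).
\]
If $S\le5$ and all $N_w^0\le3$ at $Z$, then $[F]_{Z,\sqrt\rho}\lesssim1$ by Lemmas~\ref{chain} and~\ref{regular}. At every other $Z$, \eqref{inter} gives $F(Z^{\alpha,s})=0$ for all $\alpha,s$. Thus $F$ is $\sqrt\rho$-admissible.

On $\Omega$ we have $N_w=k_w$ and $N_w^0=0$, so $\Eg F\ge3/4$ by \eqref{gprob}. Lemma~\ref{compare} gives first $\E F\ge1/2$ and then $\PP(F=0)\le p_0$.

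If $F\ne0$, then $S\le2$ and $|N_w-k_w|<1$ for each $w$. So at least $k_w$ singular values exceed $\theta+wh$, and at most $k_w$ are greater than or equal to $\theta+(w+1)h$. The four values of $w$ together imply $\cE$. Hence $\PP(\cE^c)\le p_0$. Applied to Gaussian noise, this also gives
\begin{equation}\label{gbad}
\Pg(\cE^c)\le e^{-c/\eps^2}\lesssim\eps .
\end{equation}

\paragraph{Step 2: the direction $u$.}
By \eqref{inter} and Lemma~\ref{chain}, we have the following rule:
\begin{equation}\label{rule}
\text{if $|B|\lesssim1$ and $[B]_{Z,\eps}\lesssim1$ wherever $S\le5$, then $\chi(S/2)B$ is $\eps$-admissible.}
\end{equation}
Since $\gamma\|G_\star u\|\le1$, Lemma~\ref{regular}(ii) shows that $F_1=2\chi(S/2)\,u^\top\varphi(\tilde H)u$ is $\eps$-admissible. By \eqref{spec}, $F_1=P$ on $\cE$, so $|\Eg F_1-(1+b_k)|\lesssim\eps$ by \eqref{gbad}. By Lemma~\ref{compare}, on $\cE$ and outside an event of probability $p(t)$,
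\begin{equation}\label{along}
|P-(1+b_k)|\lesssim\eps\sqrt t .
\end{equation}
Recall that $|b_k|\lesssim\rho$. For $t\le1/(D_2\eps^2)$ with $D_2$ large, \eqref{along} gives $P\ge1/4$ and $|\sqrt P-\sqrt{1+b_k}|\lesssim\eps\sqrt t$.

\paragraph{Step 3: directions orthogonal to $u$.}
Let $0\ne x\perp u$, and put
\[
B=\frac{x^\top\varphi(\tilde H)u}{\gamma\,v(x)},\qquad
F_2=\chi(S)\chi(A_x),\qquad F_3=\chi(S/2)\chi(A_x/2)B.
\]
We claim that $F_2$ and $F_3$ are $\eps$-admissible. Since $\|\varphi(\tilde H)x\|\lesssim\gamma\|G_\star x\|$, we have $|B|\lesssim\sqrt{A_x}$. So both functions can be written as $\Phi(S,A_x,B)$ with a fixed smooth $\Phi$ of compact support. There are three cases.
\begin{itemize}
\item If $S(Z)>5$, both functions vanish at all $Z^{\alpha,s}$.
\item If $S(Z)\le5$ and $A_x(Z)\le8$, Lemma~\ref{regular} gives $[A_x]_{Z,\eps}\lesssim1$ and $[B]_{Z,\eps}\lesssim1$, and Lemma~\ref{chain} applies.
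\item If $S(Z)\le5$ and $A_x(Z)>8$, let $\Phi_0(y)=1-\chi(4(y-1))$. Both functions vanish at $Z'$ unless $A_x(Z')\le A_x(Z)/2$. So their absolute values at $Z'$ are at most $C\Phi_0(A_x(Z')/A_x(Z))$. This majorant vanishes at $Z'=Z$. By Lemmas~\ref{regular}(i) and~\ref{chain} it satisfies \eqref{expand} with $a_1=a_2=0$ and $\Lambda\lesssim1$. Hence so do $F_2$ and $F_3$.
\end{itemize}

By \eqref{gprob}, $\Eg F_2\ge3/4$. Lemma~\ref{compare} then gives $\PP(A_x\ge2)\le\PP(F_2=0)\le p(c/\eps^2)$.

Next, let $O=I-2uu^\top$. Let $O'$ be the reflection of $\R^m$ along $M^\top u$, or the identity if $M^\top u=0$. Then $OMO'=M$, so the map $Y\mapsto OYO'$ preserves the Gaussian law. Since $Ox=x$ and $Ou=-u$, \eqref{spec} shows that this map fixes $S$ and $A_x$ and changes the sign of $B$. Therefore $\Eg F_3=0$, and Lemma~\ref{compare} gives $|F_3|\lesssim\eps\sqrt t$ with probability at least $1-p(t)$.

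On $\cE\cap\{A_x\le2\}$ we have $F_3=\sqrt P\,\ip{\hu_k}{x}/(2\gamma v(x))$. Together with $P\ge1/4$ and $\gamma\eps=1$, this gives $|\ip{\hu_k}{x}|\lesssim\sqrt t\,v(x)$.

For a general $x$, write $x=\ip xu u+x^\perp$. Then $v(x)^2=\eps^2\ip xu^2+v(x^\perp)^2$, and Steps 2 and 3 give the theorem. \qed

\subsection{Proof of Theorem~\ref{debias}}

Consider the profiles $\phi_0(y)=y\varphi(y)$ and $\phi_l(y)=(1-\varphi(y))y^{-l}$ for $l=1,2$. Put
\[
F_4=2\chi(S/2)\,u^\top\phi_0(\tilde H)u,\quad
F_5=-\frac{\chi(S/2)}{\theta h}\sum_{i\le n}\phi_1(\tilde H)_{ii},\quad
F_6=\frac{\chi(S/2)}{h^2}\sum_{i\le n}\phi_2(\tilde H)_{ii}.
\]
By \eqref{spec}, the contribution of $\hl_j$ to $F_5$ or $F_6$ is $O(|\zeta_\star-\hl_j|^{-2})$. For $F_5$ this uses $|\theta^2-\hl_j^2|\ge(\theta-\hl_j)^2$ and $\theta\gtrsim\gamma$. Hence $|F_5|+|F_6|\lesssim\rho$. By Lemma~\ref{regular}(ii) and \eqref{rule}, all three functions are $\eps$-admissible. On $\cE$,
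\[
F_4=\frac{P(\hl_k-\theta)}h,\qquad
F_5=\sum_{j\ne k}\frac1{\theta^2-\hl_j^2}+O(L^{-2}),\qquad
F_6=\sum_{j\ne k}\frac{\theta^2+\hl_j^2}{(\theta^2-\hl_j^2)^2}+O(L^{-2}).
\]
The estimates that follow hold on $\cE$ outside an event of probability $p(t)$.

Lemma~\ref{gauss} and \eqref{gbad} give $|\Eg F_4|\lesssim\eps$. So Lemma~\ref{compare} and $P\ge1/4$ give $|\hl_k-\theta|\lesssim\sqrt t$. By the mean value theorem, replacing $\theta$ by $\hl_k$ changes the $j$-th term of either sum by $O(\eps\sqrt t\,|\zeta_\star-\hl_j|^{-2})$. Applying Lemma~\ref{compare} to $F_5$ and $F_6$, we get
\[
\big\|(\hl_k/L,\ \hat T,\ \hat V)-(\theta/L,\ \Eg F_5,\ \Eg F_6)\big\|\lesssim\eps\sqrt t .
\]
On $\cE$ we have $|\hat T|\le\hat V\lesssim\rho$, so both points lie in $[1/4,3]\times[-C\rho,C\rho]^2$. Since $|m-n|\le L^2$, the formula for $\hat\Xi$ is $C$-Lipschitz on this box, with values in $[1/2,2]$. Thus $|\hat\Xi-\Xi_*|\lesssim\eps\sqrt t$ for a number $\Xi_*$ that does not depend on the law of the noise.

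To identify $\Xi_*$, take Gaussian noise and a large constant $t$. With positive probability, the last bound, \eqref{along} and, by Lemma~\ref{gauss}(iii), $|P\hat\Xi-1|\lesssim\eps$ hold together. This proves the deterministic inequality $|(1+b_k)\Xi_*-1|\lesssim\eps$. For general noise we conclude that $|(1+b_k)\hat\Xi-1|\lesssim\eps\sqrt t$. Finally,
\[
\ip{\tilde u_k-u}{x}=\hat\Xi^{1/2}\big(\ip{\hu_k}{x}-\sqrt{1+b_k}\ip ux\big)+\Big(\sqrt{(1+b_k)\hat\Xi}-1\Big)\ip ux .
\]
Theorem~\ref{main} and $\eps|\ip ux|\le v(x)$ complete the proof. \qed

\appendix

\section{Proof of Lemma~\ref{gauss}}

Here $t\in[0,1]$ denotes time. Let $Y_t=M+B_t$, where $B_t$ is a matrix of independent standard Brownian motions, and let $X_t=Y_tY_t^\top$. Then $dX=dN+mI\,dt$ with $dN=dB\,Y^\top+Y\,dB^\top$. For a symmetric matrix $J$,
\begin{equation}\label{qv}
dN\,J\,dN=\big(\tr(JX)I+\tr(J)X+JX+XJ\big)\,dt .
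\end{equation}

\paragraph{Four characteristics.}
Put $g=\gamma L\le L^2$. Then $|\lambda_j^2-\lambda_k^2|\ge g$ for $j\ne k$. For $l\in\{\pm1,\pm2\}$, define $z=z^l$, $R=R^l$ and $W=W^l$ pathwise by
\[
\dot z=m-n+2z\tr R,\qquad z_0=\lambda_k^2+\frac{lg}{16},\qquad R=(z-X)^{-1},\qquad W=(L^2+X)R^2 .
\]
The eigenvalue of $W_0$ on $u_j$ is $O(s_j^2)$ for every $j$. Hence $x^\top W_0x\lesssim v(x)^2$ and $\tr W_0\lesssim\rho$.

Let $\tau$ be the first time at which $t=1$, or some $\tr W^l$ reaches $1/100$, or some $|z^l|$ reaches $2L^2$. Up to time $\tau$ each $z^l$ stays away from the spectrum of $X$, so the equations are well posed. Also $|R|=|z-X|R^2\preceq2W$, so $|\dot z-(m-n)|\le0.08L^2$ and
\begin{equation}\label{zloc}
|z_t-\lambda_k^2-t(m-n)|\le L^2/4 .
\end{equation}
Since $n\le L^2/2$, this gives $|z_t|\le5L^2/4$. So the third stopping condition never occurs.

It\^o's formula, \eqref{qv} and $\tr(RX)=z\tr R-n$ give
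\begin{align*}
\dr(R)&=-\tr(R)R+2XR^3,\\
\dr(R^2)&=-2\tr(R)R^2+\tr(XR^2)R^2+\tr(R^2)XR^2+6XR^4 .
\end{align*}
Since $W=(L^2+z)R^2-R$, its drift is $\dot zR^2+(L^2+z)\dr(R^2)-\dr(R)$. All these matrices commute. Each of $L^2R^2$, $XR^2$ and $|R|/2$ is at most $W$, and $\tr W\le1$. Therefore $\dr(W)\preceq CW$, and Gronwall's inequality gives
\begin{equation}\label{super}
\Eg\,x^\top W_{t\wedge\tau}x\lesssim v(x)^2,\qquad\Eg\tr W_{t\wedge\tau}\lesssim\rho .
\end{equation}
So the event $\Omega_0=\{\tau=1\}$ has probability at least $1-C\rho$.

Two characteristics $z,z'$ satisfy $\frac d{dt}(z-z')=-2(z-z')\tr(XRR')$, and $|\tr(XRR')|\le1/100$ by Cauchy--Schwarz. So their distance changes by a factor between $e^{-0.02}$ and $e^{0.02}$. Let $\mu_j$ be the ordered eigenvalues of $X_t$. They do not cross a characteristic, so up to time $\tau$,
\begin{equation}\label{order}
\mu_j<z^{-2}<z^{-1}<\mu_k<z^1<z^2<\mu_i\qquad(i<k<j),
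\end{equation}
where $z^2-z^1$ and $z^{-1}-z^{-2}$ are at least $g/17$, and $z^1-z^{-1}\le g/7$.

\paragraph{Proof of (i) and (ii).}
On $\Omega_0$, \eqref{zloc} gives $z_1^l\in[L^2/4,5L^2/4]$. Taking square roots in \eqref{order}, we get $L/2\le\hl_k\le3L/2$ and $|\hl_j-\hl_k|\ge\gamma/40=10h$ for $j\ne k$. The singular value $\hl_k$ is a $1$-Lipschitz function of $Z$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality. Let $\Omega=\Omega_0\cap\{|\hl_k-\theta|\le h\}$. Then $\Pg(\Omega^c)\lesssim\rho$. Claim (i) follows, and so do the bounds on $\theta$, because $\Omega$ is not empty.

On $\Omega$, the number $y=(z_1^1)^{1/2}$ satisfies $|y-\theta|\le\gamma$. Hence
\[
\frac1{|\zeta_\star\pm\hl_j|^2}\le\frac4{(y-\hl_j)^2}\le\frac{12(L^2+\hl_j^2)}{(y^2-\hl_j^2)^2}.
\]
By \eqref{spec}, $\|G_\star x\|^2\le12\,x^\top W_1^1x$. Now \eqref{super} gives (ii).

\paragraph{Proof of (iii) and of the bound on $b_k$.}
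From now on write $z=\mu_k$, $P_j=\ip{u}{\hu_j(t)}^2$ and $P=P_k$. With all sums over $j\neq k$, put
\[
r_j=(z-\mu_j)^{-1},\qquad w_j=(L^2+\mu_j)r_j^2,\qquad T=\sum r_j,\qquad Q=\sum r_j^2 .
\]
By \eqref{order}, up to time $\tau$ we have $0\le z\le2L^2$, $|r_j|\le17/g$, and
\begin{equation}\label{wj}
\sum w_j\le\tr W^1+\tr W^{-1}\le\frac1{50},\qquad |r_j|\le2w_j,\qquad w_j\le(L^2+z)r_j^2+|r_j|\lesssim\eps^2 .
\end{equation}

In an eigenbasis of $X$, the increments $dN_{ij}$ with $i\le j$ are uncorrelated. Their variance rates are $\mu_i+\mu_j$ for $i<j$ and $4\mu_i$ for $i=j$. When the spectrum is simple, second order perturbation theory gives, as in \citet{bru},
\[
d\mu_i=dN_{ii}+\Big(m+\sum_{l\ne i}\frac{\mu_i+\mu_l}{\mu_i-\mu_l}\Big)dt,\qquad
d\hu_k=\sum r_j\hu_j\,dN_{jk}-\frac12\sum(z+\mu_j)r_j^2\,\hu_k\,dt .
\]
It\^o's formula, after symmetrizing the double sums, then yields the following table.
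\[
\begin{array}{c|l|l}
&\text{drift}&\text{rate of quadratic variation}\\\hline
z&m-n+2zT+1&4z\\
T&-T^2+\sum(3z+\mu_j)r_j^3&4zQ^2+4\sum\mu_jr_j^4\\
Q&2zQ^2-4TQ+\sum(10z+4\mu_j)r_j^4&16z\big(\sum r_j^3\big)^2+16\sum\mu_jr_j^6\\
P&-(2zQ-T)P+\sum(z+\mu_j)r_j^2P_j&4P\sum(z+\mu_j)r_j^2P_j
\end{array}
\]
The four quantities are smooth functions of $X$ wherever $\mu_k$ is simple, and the generator of $X$ has continuous coefficients. By continuity, the table remains valid when other eigenvalues coincide.

The drift of $P$ is at least $-2\sum w_j$, and $P=1$ at time $0$. So \eqref{super} and \eqref{wj} give $\Eg(1-P(\tau))\lesssim\rho$. Since $\Pg(\tau<1)\lesssim\rho$, we get $|b_k|\lesssim\rho$.

Now use the bounded variables $(z/L^2,T,L^2Q,P)$, noting that $|T|\le1/25$. By \eqref{wj} and $L^{-1}\le\eps$, their rates of quadratic variation are $O(\eps^2)$, and so is the last term of each drift. Dropping those last terms leaves the system
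\[
\dot z=m-n+2zT,\qquad\dot T=-T^2,\qquad\dot Q=2zQ^2-4TQ,\qquad\dot P=-(2zQ-T)P .
\]
Put $y=1-tT$, $J=2tz-t^2(m-n)/y$ and $\Xi=y+JQ$. Along this system, $\dot y=-Ty$ and $\dot J=2zy+3TJ$. Hence $\dot\Xi=(2zQ-T)\Xi$, and $P\Xi$ is conserved.

As a function of the rescaled variables, $P\Xi$ has bounded first and second derivatives. So for the actual process its drift and its rate of quadratic variation are $O(\eps^2)$ up to time $\tau$. It starts at $1$, and therefore $\Eg|P(\tau)\Xi(\tau)-1|\lesssim\eps$. On $\Omega$ we have $\Xi(1)=\hat\Xi$, because $\hat T=T$ and $\hat V=2zQ-T$ at time $1$. This proves (iii). \qed

\section{Proof of Lemma~\ref{compare}}

Write $\E_\alpha$ and $\Var_\alpha$ for the mean and variance over the entry $Z_\alpha$ alone. Every centered law of variance one gives mass at least $3/4$ to $[-2,2]$. So if $V\ge0$ does not depend on $Z_\alpha$, then
\begin{equation}\label{trick}
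V\le\tfrac43\,\E_\alpha\big[V\mathbf 1\{|Z_\alpha|\le2\}\big].
\end{equation}
This will let us use the expansions for all $\alpha$ at one common point $Z$.

\paragraph{Comparison of means.}
Let $\nu_\alpha$ be the law of $Z_\alpha$ and $\nu$ the standard normal law. For $\beta\in[0,1]$, let $\E^\beta$ refer to independent entries with laws $\beta\nu_\alpha+(1-\beta)\nu$. Then $\frac d{d\beta}\E^\beta F=\sum_\alpha\E^\beta I_\alpha$, where $I_\alpha$ is the integral of $F$ over entry $\alpha$ against $\nu_\alpha-\nu$. This signed measure annihilates quadratic polynomials. So \eqref{expand} gives $|I_\alpha|\lesssim a_3(\alpha)+a_4(\alpha)$ whenever $|Z_\alpha|\le2$. Thus $\sum_\alpha|I_\alpha|\mathbf 1\{|Z_\alpha|\le2\}\lesssim\delta$ at every $Z$. Applying \eqref{trick} under $\E^\beta$ and integrating over $\beta$ gives $|\E F-\Eg F|\lesssim\delta$.

\paragraph{Concentration under (M$_q$).}
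Since $F$ is bounded and $\min(1,y)\le y^\beta$ for $0<\beta\le1$, \eqref{expand} implies
\[
|F(Z^{\alpha,s})-F(Z)|\lesssim\bar a(\alpha)(1+s^2),\qquad
\bar a:=|a_1|+|a_2|+a_3^{2/3}+a_4^{1/2}.
\]
Here $\|\bar a\|_2\lesssim\delta$, because $\sum a_3^{4/3}\le\|a_3\|_\infty^{1/3}\|a_3\|_1\lesssim\eps\delta$. So for $2\le r\le q/2$ and every $Z$,
\begin{equation}\label{pointwise}
\sum_\alpha\mathbf 1\{|Z_\alpha|\le2\}\,\E_\alpha|F-\E_\alpha F|^r\lesssim\delta^r .
\end{equation}
Order the entries. Let $\xi_\alpha$ be the Doob martingale differences of $F$, and let $\E_{<\alpha}$ denote conditioning on the entries before $\alpha$. We use two inequalities from \citet{burk}. For $r\ge2$ and nonnegative random variables $V_\alpha$,
\[
\E\Big|\sum\xi_\alpha\Big|^r\le C_r\E\Big(\sum\E_{<\alpha}\xi_\alpha^2\Big)^{r/2}+C_r\sum\E|\xi_\alpha|^r,\qquad
\E\Big(\sum\E_{<\alpha}V_\alpha\Big)^{r/2}\le C_r\E\Big(\sum V_\alpha\Big)^{r/2}.
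\]
Take $r=q/2$ and $V_\alpha=\mathbf 1\{|Z_\alpha|\le2\}\Var_\alpha F$. By Jensen's inequality and \eqref{trick}, $\E_{<\alpha}\xi_\alpha^2\le\frac43\E_{<\alpha}V_\alpha$ and $\E|\xi_\alpha|^r\le\E|F-\E_\alpha F|^r$. Now \eqref{trick} and \eqref{pointwise} give $\E|F-\E F|^{q/2}\lesssim\delta^{q/2}$. Markov's inequality finishes this case.

\paragraph{Concentration under (SG).}
Let $\xi$ be one entry, and note that $K\ge1$. For a bounded $C^2$ function $f$ on $\R$, put
\[
\nabla^*f(y)=\sup_s\frac{|f(y+s)-f(y)|}{(1+|s|)^4}.
\]
With $\Ent V=\E V\log V-\E V\log\E V$, we claim that
\begin{equation}\label{lsi}
\|f''\|_\infty\le\frac1{10K^2}\quad\Longrightarrow\quad
\Ent e^{f(\xi)}\lesssim\E\big[(\nabla^*f(\xi))^2e^{f(\xi)}\big].
\end{equation}
We may assume $f(0)=0$. Put $a=f'(0)$, so that $|f(s)-as|\le s^2/(20K^2)$.

Suppose first that $|a|\le1$. For any $|y|\le2$ we have $|f(s)|\le2(3+|s|)^4\nabla^*f(y)$. By (SG),
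\[
\Ent e^f\le\E(fe^f-e^f+1)\le\E f^2e^{|f|}\lesssim(\nabla^*f(y))^2\lesssim(\nabla^*f(y))^2e^{f(y)} .
\]
Integrating over $|y|\le2$ against the law of $\xi$ gives \eqref{lsi}.

Suppose next that $|a|>1$. Let $\tilde\E$ be the expectation under the law tilted by $e^f$. Put $V=\tilde\E\xi^2$ and $\mathcal K=\Ent e^f/\E e^f=\tilde\E f-\log\E e^f$. Jensen's inequality and the variational formula for relative entropy give
\[
\mathcal K\le|a|\sqrt V+\frac{V+1}{20K^2},\qquad\frac V{K^2}\le\mathcal K+\log2 .
\]
These imply $\sqrt V\le2K^2|a|$ and $\mathcal K\le3K^2a^2$. On the other hand,
\[
16\,\tilde\E\nabla^*f(\xi)\ge\tilde\E|f(\xi+1)-f(\xi)|\ge|a|-\frac{\sqrt V+1}{10K^2}\ge\frac{|a|}2 .
\]
Hence $\mathcal K\lesssim\tilde\E(\nabla^*f)^2$, which is \eqref{lsi}.

Return to $F$. At every $Z$ we have $|\partial_\alpha^2F|=2|a_2(\alpha)|\lesssim\eps^2$ and $\sum_\alpha(\nabla_\alpha^*F)^2\le4\sum_l\|a_l\|_2^2\lesssim\eps^2$. Subadditivity of entropy and \eqref{lsi} give
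\[
\Ent e^{\beta F}\lesssim\beta^2\eps^2\,\E e^{\beta F}\qquad\text{for }|\beta|\le c/\eps^2 .
\]
Herbst's argument yields $\log\E e^{\beta(F-\E F)}\lesssim\beta^2\eps^2$ in this range. Thus $\PP(|F-\E F|>y)\le2\exp(-c\min(y^2,y)/\eps^2)$. Since $F$ is bounded, the claim follows. \qed

\section{Proof of Lemma~\ref{chain}}

Regard $F=(F_1,\dots,F_l)$ and its arrays as vectors, and fix $\alpha$. Since $\Phi$ is Lipschitz, replacing $F(Z^{\alpha,s})$ by $F(Z)+a_1s+a_2s^2$ inside $\Phi$ costs $O(|a_3||s|^3+|a_4|s^4)$. Expand first in $a_2s^2$ and then in $a_1s$. With $\Phi$ and its derivatives on the right evaluated at $F(Z)$,
\begin{align*}
\Phi\big(F(Z)+a_1s+a_2s^2\big)={}&\Phi+s\,\nabla\Phi\cdot a_1+s^2\big(\nabla\Phi\cdot a_2+\tfrac12\nabla^2\Phi[a_1,a_1]\big)\\
&+O\big((|a_1|^3+|a_1||a_2|)|s|^3+|a_2|^2s^4\big).
\end{align*}
The additional cubic and quartic coefficients sum over $\alpha$ to $O(\eps^2)$. Individually they are $O(\eps^3)$ and $O(\eps^4)$. The linear and quadratic coefficients satisfy the required bounds, and they are zero if $\Phi$ vanishes near $F(Z)$. \qed

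\section{Proof of Lemma~\ref{regular}}

By \eqref{frob}, $\|G_\star\|_F\lesssim1$. Index the entries by $\alpha=(i,j)$ with $i\le n<j\le n+m$. Adding $s$ to entry $\alpha$ replaces $H$ by $H+sE$, where $E=e_ie_j^\top+e_je_i^\top$.

Let $\zeta$ be non-real with $|\zeta-\theta|\le\gamma$. Put $\kappa=\gamma/|\operatorname{Im}\zeta|\ge1$, $G=G(\zeta)$ and $G_s=(\zeta-H-sE)^{-1}$. For real $\mu$ we have $|\zeta_\star-\mu|\le3\kappa|\zeta-\mu|$. Hence
\begin{equation}\label{loss}
\|Gx\|\le3\kappa\|G_\star x\|,\qquad\|G\|_F\lesssim\kappa,\qquad\|G_s\|\le\kappa\eps\quad\text{for all }s .
\end{equation}

\paragraph{Proof of (i).}
We use the resolvent identity with the perturbed resolvent in the middle of the remainder:
\[
G_s=G+sGEG+s^2(GE)^2G+s^3(GE)^3G+s^4(GE)^2G_s(EG)^2 .
\]
With $y=Gx$ and $y'=Gx'$, it shows that $x^\top Gx'$ satisfies \eqref{expand} with
\[
a_1=y^\top Ey',\quad a_2=y^\top EGEy',\quad a_3=|y^\top EGEGEy'|,\quad a_4=\kappa\eps\|EGEy\|\|EGEy'\| .
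\]
Put $\Pi=\|y\|\|y'\|$. Clearly $\|a_l\|_\infty\le(\kappa\eps)^{l-1}\Pi$ and $\|a_1\|_2\lesssim\Pi$. Next,
\[
\sum_\alpha\|EGEy\|^2=\sum_{i,j}\big(|G_{ii}y_j+G_{ij}y_i|^2+|G_{ij}y_j+G_{jj}y_i|^2\big)\lesssim\|G\|_F^2\|y\|^2 .
\]
This gives $\|a_2\|_2\lesssim\kappa\Pi$ and $\|a_4\|_1\lesssim\kappa^3\eps\Pi$. Up to exchanging $i$ and $j$, the monomials in $y^\top EGEGEy'$ are
\[
y_iy_j'G_{ii}G_{jj},\qquad y_iy_j'G_{ij}^2,\qquad y_iy_i'G_{ij}G_{jj}.
\]
By Cauchy--Schwarz, the absolute values of each type sum to at most $\|G\|_F^2\Pi$. So $\|a_3\|_1\lesssim\kappa^2\Pi$. With \eqref{loss}, we conclude that
\begin{equation}\label{res}
[x^\top G(\zeta)x']_{Z,\eps}\lesssim\kappa^5\gamma\,\|G_\star x\|\|G_\star x'\| .
\end{equation}
Since $\|G_\star x\|^2=-\gamma^{-1}\operatorname{Im}x^\top G_\star x$, the bound for $A_x$ follows. Summing over $x=e_1,\dots,e_n$ gives the bound for $S$.

\paragraph{Proof of (ii).}
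We use the Helffer--Sj\"ostrand representation. Let $\phi$ be a profile that equals $\phi_\infty\in\{0,y^{-1},y^{-2}\}$ outside $[-9,9]$. Let $\chi_1$ be a smooth cutoff on $\mathbb C$ that equals $1$ for $|\zeta|\le10$ and $0$ for $|\zeta|\ge11$. The function
\[
\tilde\phi(\zeta)=\chi_1(\zeta)\sum_{l=0}^5\phi^{(l)}(\operatorname{Re}\zeta)\frac{(\mathrm i\operatorname{Im}\zeta)^l}{l!}+(1-\chi_1(\zeta))\phi_\infty(\zeta)
\]
extends $\phi$ and vanishes at infinity. Its $\bar\partial$ derivative is supported in $|\zeta|\le11$ and is $O(|\operatorname{Im}\zeta|^5)$. The Cauchy--Pompeiu formula and a rescaling give a complex measure $\omega$ on $\{|\zeta-\theta|\le\gamma\}$, not depending on $H$, with
\begin{equation}\label{hs}
\phi(\tilde H)=h\int G(\zeta)\,\omega(d\zeta),\qquad\int\kappa^5\,|\omega|(d\zeta)\lesssim1 .
\end{equation}
Integrating the expansions behind \eqref{res} proves (ii).

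\paragraph{Proof of (iii).}
Let $\phi$ be $\psi$ or $\psi_0$. Put $f(\mu)=\phi((\mu-\theta)/h-w)$ and $N(s)=\tr f(H+sE)$. The function $\phi'(\cdot-w)$ is a profile, and $N'(s)=\tr(f'(H+sE)E)$. So \eqref{hs} gives
\[
N^{(l)}(s)=(l-1)!\int\tr(G_sE)^l\,\omega(d\zeta),\qquad1\le l\le4 .
\]
Let $\Gamma=|\zeta_\star-H|^{-1}$ and $\eta_\alpha=2(\Gamma_{ii}\Gamma_{jj})^{1/2}$. Since $\Gamma_{ii}\le\|G_\star e_i\|$, we have
\[
\|\Gamma^{1/2}E\Gamma^{1/2}\|\le\eta_\alpha\le2\eps,\qquad
\sum_\alpha\eta_\alpha^4\le16\,C_1\rho S\,\|G_\star\|_F^2\lesssim\rho .
\]

Suppose that $|s|\eta_\alpha\le1/2$, and let $G_s^\star=(\zeta_\star-H-sE)^{-1}$. The matrix $\Gamma^{1/2}(\zeta_\star-H)\Gamma^{1/2}$ is unitary, so $\|\Gamma^{-1/2}G_s^\star\Gamma^{-1/2}\|\le2$. The identity
\[
G_s=G_s^\star+G_s^\star\big((\zeta_\star-\zeta)+(\zeta_\star-\zeta)^2G_s\big)G_s^\star
\]
and $\|\Gamma\|\le\eps$ then give $\|\Gamma^{-1/2}G_s\Gamma^{-1/2}\|\lesssim\kappa$. Since $E$ has rank two, $|N^{(l)}(s)|\lesssim\eta_\alpha^l$ for $1\le l\le4$. By Taylor's formula,
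\[
\Big|N(s)-\sum_{l=0}^3N^{(l)}(0)\frac{s^l}{l!}\Big|\lesssim\eta_\alpha^4s^4 .
\]
This bound also holds when $|s|\eta_\alpha>1/2$. Indeed $|N(s)-N(0)|\lesssim1$ by interlacing, and the terms with $1\le l\le3$ are $O((\eta_\alpha|s|)^l)$. So \eqref{expand} holds with
\[
a_1=N'(0),\qquad a_2=N''(0)/2,\qquad a_3=|N'''(0)|/6,\qquad a_4=C\eta_\alpha^4 .
\]
The four sup-norm bounds and $\|a_4\|_1\lesssim\rho$ are now proved. It remains to bound three sums.

For $a_3$, we have $|\tr(GE)^3|=|2G_{ij}^3+6G_{ij}G_{ii}G_{jj}|\lesssim\kappa^2\eta_\alpha^2|G_{ij}|$. Cauchy--Schwarz, \eqref{loss} and \eqref{hs} give $\|a_3\|_1\lesssim\sqrt\rho$.

For $a_1$, put $\psi_1=\psi_0^{1/2}$ and note that $|\phi'|+|\phi''|\lesssim\psi_1$. Since $a_1=2f'(H)_{ij}$, we get $\|a_1\|_2^2\lesssim\tr f'(H)^2\lesssim\eps^2N_w^0\lesssim\eps^2$.

For $a_2$, we first check that the divided differences of $\phi'$ satisfy
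\begin{equation}\label{dd}
|\phi'[y,y']|\lesssim\frac{\psi_1(y)}{1+|y'|}+\frac{\psi_1(y')}{1+|y|}.
\end{equation}
The left side is zero unless one of the two points lies in $(0,1)$, so assume that one does. If $|y-y'|>1/4$, use $|\phi'|\lesssim\psi_1$ and $|y-y'|\gtrsim1+|y|+|y'|$. If $|y-y'|\le1/4$, use $|\phi''|\lesssim\psi_1$. In that case the supremum of $\psi_1$ between the two points is $O(\psi_1(y)+\psi_1(y'))$, because $\psi_1$ is monotone on each side of $1/2$ and bounded below on $[1/4,3/4]$. This proves \eqref{dd}.

If $(\mu_a,\xi_a)$ are the eigenpairs of $H$, then $N''(0)=\sum_{a,b}f'[\mu_a,\mu_b](\xi_a^\top E\xi_b)^2$. Moreover, $(\xi_a^\top E\xi_b)^2\le2\xi_a(i)^2\xi_b(j)^2+2\xi_a(j)^2\xi_b(i)^2$. With $\Psi=\psi_1(\tilde H-w)$, \eqref{dd} therefore gives
\[
|a_2(\alpha)|\lesssim\eps\,(\Psi_{ii}\Gamma_{jj}+\Psi_{jj}\Gamma_{ii}).
\]
Hence $\|a_2\|_2^2\lesssim\eps^2\|\Psi\|_F^2\|\Gamma\|_F^2=\eps^2N_w^0\|G_\star\|_F^2\lesssim\eps^2$. \qed

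\end{document}
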